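# Probability of reflection by a random laser of finite thickness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the albedo of an amplifying disordered slab is determined below, at, and above the laser threshold. The results are proved for the isotropic random-matrix model with linear gain and time-reversal symmetry, as the number of modes $N$ tends to infinity at a fixed gain per mean free path $0<\gamma<2$. The threshold is broadened into a window of thicknesses of width $N^{-1/2}$, in which the albedo is of order $\sqrt N$ and has an explicit non-Gaussian limit law. Beyond the window the limit law is that of a semi-infinite medium with a smaller gain $\gamma_{\rm eff}$, which is related to the thickness by an elliptic integral. Its modal value is $(\sqrt3-1)\gamma_{\rm eff}N$.

---

A disordered slab with gain can return more power than it receives. According to radiative transfer theory the ratio of the two powers, the albedo $a$, diverges when the thickness $L$ reaches a threshold $L_c$. Beenakker, Paasschens, and Brouwer [1] recognized that the divergence is cut off by the finite number $N$ of modes. They derived a Fokker-Planck equation for the reflection eigenvalues and identified its stationary solution with the Laguerre ensemble. A continuum approximation then gave the modal value $a_{\max}=1+0.8\,\gamma N$, with $\gamma$ the amplification per mean free path $l$. Schomerus, van Bemmel, and Beenakker [2] later computed the same Laguerre average for large $N$ without that approximation, in a study of delay times. (Their spectral moment $B_1$ is $a-1$.)

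Both calculations require $L=\infty$. For finite $L$ there are moment expansions for absorption and for gain below threshold [1,3], results for a single mode [4,5], and sigma-model calculations of the mean density of resonances [6,7]. To our knowledge the distribution of the multimode albedo has not been obtained for any finite $L\geq L_c$. In this range the eigenvalues are not stationary and the moment expansion fails. Here we find the distribution for the whole range, including the crossover at $L_c$.

We fix $0<\gamma<2$, write $t=L/l$, and abbreviate
$$
\omega=\sqrt{2\gamma-\gamma^2},\qquad t_c=\frac{\arccos(\gamma-1)}{\omega},\qquad
\kappa=\frac{\gamma}{2\omega^4}\bigl[(1-2\gamma)t_c+1+\gamma\bigr]>0. \tag{1}
$$
For $t<t_c$, Ref. [1] gives the average $\bar a$ and the variance $v/N$ in the large-$N$ expansion as
$$
\bar a=1-\gamma+\omega\cot\omega(t_c-t),\qquad 
\frac{dv}{dt}=4(\bar a-1+\gamma)v+2\bar a(\bar a-1)^2,\quad v(0)=0. \tag{2}
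$$
Our result concerns the model of Ref. [1], specified in Eqs. (7)–(9) below.

**Theorem.** *Let $N\to\infty$ at fixed $\gamma\in(0,2)$. Let $t=t_N$ be bounded away from zero, and put $\theta_N=(N/\kappa)^{1/2}(t-t_c)$. The following limits hold in distribution.*

*(i) If $\theta_N\to-\infty$, then $(N/v)^{1/2}(a-\bar a)$ tends to a standard Gaussian.*

*(ii) If $\theta_N\to\theta\in\mathbb R$, then $u=(N/\kappa)^{1/2}/a$ has the limiting density*
$$
f_\theta(u)=\frac1{\sqrt{2\pi}}\int_0^\infty\! dX\int_0^\infty\! dY\;Y\,\Pi\,\mathcal W,\qquad u>0, \tag{3a}
$$
$$
\Pi=Y+4X+u\bigl[(u+Y+2X)^2+XY\bigr], \tag{3b}
$$
$$
\mathcal W=\exp\bigl[\theta(X+Y)+\tfrac12(X^2-Y^2)-\tfrac12(u+\theta+3X)^2\bigr]. \tag{3c}
$$

*(iii) If $\theta_N\to+\infty$, then $u=2\gamma_{\rm eff}(t)N/a$ has the limiting density*
$$
f(u)=\tfrac12(1+u)e^{-u},\qquad u>0. \tag{4}
$$
*Here $2\gamma_{\rm eff}(t)=V(m)\equiv\omega^2m+\gamma^2m^2$, and $m\in(0,1)$ is the unique solution of*
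$$
t=T(m)\equiv\int_{\varphi_0}^{\pi}\frac{d\varphi}{\sqrt{(1-m\sin^2\varphi)\,[\omega^2+\gamma^2m(1+\sin^2\varphi)]}},
\qquad \cot\varphi_0=\frac{1-\gamma+\gamma m}{\sqrt{\omega^2+\gamma^2m}}, \tag{5}
$$
*with $0<\varphi_0<\pi$.*

Parts (ii) and (iii) are the new results. Part (i) supplies the Gaussian law that goes with Eq. (2). Part (iii) covers every fixed $t>t_c$, as well as sequences that approach $t_c$ from outside the window or tend to infinity at any rate. The modal value of its limit law is
$$
a_{\max}=(\sqrt3-1)\,\gamma_{\rm eff}(t)\,N, \tag{6}
$$
because $u^2f(u)$ is maximal at $u=1+\sqrt3$. The effective gain increases from $0$ at threshold to $\gamma_{\rm eff}(\infty)=\gamma$. At that end point Eq. (4) is the distribution that follows from Ref. [2]. If we take $\gamma\to0$ after $N\to\infty$, Eq. (5) reduces to $L/L_c=(2/\pi)K(m)$, with $K$ the complete elliptic integral of parameter $m=\gamma_{\rm eff}/\gamma$. At threshold itself the albedo is of order $\sqrt N$, so the reflected power grows as the $3/2$ power of the illuminated area.

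The proof borrows two ideas from random-matrix theory. The first is that a short Brownian evolution suffices to fix local spectral statistics, and that two evolutions can be compared by driving them with the same noise [8]. The second is the Kac-Rice representation of Fyodorov [9], applied to complex symmetric matrices by Akemann, Fyodorov, and Savin [10]. A related change from Gaussian to heavy-tailed statistics has been studied for the resolvent of a Ginibre matrix [11]. We first solve a Gaussian model with an arbitrary mean. We then enclose the last thin layer of the slab between two such models, and finally compute the input which the rest of the slab provides to that layer.

The $N\times N$ reflection matrix $r$ is complex symmetric. We realize the model by the Itô equation
$$
dr=(\gamma-1)r\,dt+dW-r\,dW^*r,\qquad r(0)=0. \tag{7}
$$
Here $W$ is a complex symmetric Brownian motion with $dW_{ij}dW_{kl}=0$ and $dW_{ij}dW^*_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,dt/(N+1)$. Second-order perturbation theory for the eigenvalues $R_1>\dots>R_N$ of $rr^\dagger$ gives
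$$
dR_i=\frac{2\sqrt{R_i}(1-R_i)}{\sqrt{N+1}}\,dB_i+2\gamma R_i\,dt+\frac{2\,dt}{N+1}\Bigl[(1-R_i)^2+\sum_{j\ne i}\frac{R_i(1-R_i)(1-R_j)}{R_i-R_j}\Bigr], \tag{8}
$$
with independent standard Brownian motions $B_i$. In the variables $\mu_i=1/(R_i-1)$ this is the Fokker-Planck equation of Ref. [1]. The law of $r$ is invariant under $r\to U^TrU$ for unitary $U$. The albedo for one incident mode is therefore distributed as
$$
a=|g|^{-2}\sum_k|g_k|^2R_k, \tag{9}
$$
with $g$ an independent standard complex Gaussian vector.

We will need one consequence of Eq. (8). For $0<y<1$ let $G_k=(R_k-1)/[1+y(R_k-1)]$. Symmetrization of the interaction term shows that $\sum_k\ln[1+y(R_k-1)]$ has the drift
$$
\frac{2y(1-y)}{N+1}\sum_{j\le k}G_jG_k+2\gamma y\sum_k\bigl[1+(1-y)G_k\bigr]. \tag{10}
$$
This is bounded, so $r$ does not explode. The $R_k$ are moreover distinct and positive for all $t>0$. They are so at arbitrarily small times because Eq. (7) is elliptic near $r=0$. They remain so because $\ln(\prod_kR_k\prod_{j<k}|R_j-R_k|)$ has a polynomial drift, and a continuous local martingale cannot tend to $-\infty$.

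We begin with the Gaussian model. Let $\Omega$ be an $n\times n$ symmetric matrix with independent circular complex Gaussian entries on and above the diagonal, $\langle|\Omega_{ij}|^2\rangle=1+\delta_{ij}$. For positive numbers $\lambda_1,\dots,\lambda_n$ define
$$
s=s_0+\Omega,\qquad s_0={\rm diag}(\lambda_j^{-1/2}),\qquad \xi=|s^{-1}g|^2,\qquad p_k=\sum_j\lambda_j^k .
$$
*For any sequence of such models, $1/(\sigma\xi)$ has the limit law (3) if*
$$
\sigma\equiv\sqrt{p_2}\to0,\qquad p_3/\sigma^3\to0,\qquad (p_1-1)/\sigma\to\theta. \tag{11}
$$
*The variable $\eta/\xi$ has the limit law (4) if $\eta>0$ and the numbers $d_j=\lambda_j/(1+\eta\lambda_j)$ satisfy*
$$
\sum_jd_j=1,\qquad \eta\sigma\to\infty,\qquad\text{where now }\ \sigma^2\equiv\sum_jd_j^2. \tag{12}
$$

To prove these statements we use a duality of a known type [12]. For a fixed complex symmetric $S$ and a real diagonal $P\geq0$,
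$$
\bigl\langle|\det(S+P\Omega P)|^2\bigr\rangle=\int_0^\infty dy\;y\,e^{-y}\det\begin{pmatrix}\sqrt y\,P^2&S\\-S^*&\sqrt y\,P^2\end{pmatrix}. \tag{13}
$$
For $P=1$ we may take $S$ diagonal and expand in principal minors of $\Omega$. Different minors are orthogonal, by invariance under $\Omega_{jk}\to e^{i\phi_j+i\phi_k}\Omega_{jk}$. A minor of order $k$ has mean square $\sum_{\pi\in S_k}2^{\#\text{cycles}(\pi)}=(k+1)!$, which is the $k$-th moment of $ye^{-y}$. This proves Eq. (13) for $P=1$. Rescaling gives invertible $P$, and continuity gives all $P$.

The vector $\psi=s^{-1}g$ has density $\pi^{-n}\langle|\det s|^2e^{-|s\psi|^2}\rangle$. Write $\psi=\sqrt\xi\,w$, choose a unitary $U$ with first column $w$, and put
$$
U^Ts_0U=\begin{pmatrix}\alpha_0&\beta_0^T\\ \beta_0&D\end{pmatrix},\qquad \epsilon=\frac1{1+\xi},\qquad \epsilon'=\frac1{1+2\xi}=\frac{\epsilon}{2-\epsilon}.
$$
The weight $e^{-|s\psi|^2}$ involves only the first column $(\alpha,\beta)$ of $U^TsU$. Its average is
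$$
\epsilon^{n-1}\epsilon'\exp\bigl(-\xi\epsilon|\beta_0|^2-\xi\epsilon'|\alpha_0|^2\bigr). \tag{14}
$$
In the weighted ensemble $\alpha$ and $\beta$ are independent circular Gaussians, with means $\epsilon'\alpha_0$ and $\epsilon\beta_0$. The variance of $\alpha$ is $2\epsilon'$.

We average over the remaining block by means of Eq. (13), with $P={\rm diag}(0,1,\dots,1)$. In terms of $H=(DD^*+y)^{-1}$ and $J=D^*H$, Schur's formula turns the determinant on the right-hand side into
$$
\det(DD^*+y)\bigl[\,|\alpha-\beta^TJ\beta|^2+y(\beta^\dagger H\beta)^2\bigr]. \tag{15}
$$
To eliminate $D$, define
$$
h=\sum_j\frac{\lambda_j|w_j|^2}{1+y\lambda_j},\qquad \zeta=\sum_j\frac{\sqrt{\lambda_j}\,w_j^2}{1+y\lambda_j},\qquad\Delta=yh^2+|\zeta|^2 .
$$
For $P=1$ and $S=U^Ts_0U$ the same $2\times2$ Schur complement is the inverse of $\bigl(\begin{smallmatrix}\sqrt yh&-\zeta\\ \zeta^*&\sqrt yh\end{smallmatrix}\bigr)$. Hence
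$$
\det(DD^*+y)=\Delta\det(s_0^2+y),\qquad \beta_0^TJ\beta_0=\alpha_0-\zeta/\Delta,\qquad \beta_0^\dagger H\beta_0=h/\Delta-1\ge0 .
$$
Interlacing of singular values gives in addition $|{\rm Tr}\,H-\sum_j\lambda_j/(1+y\lambda_j)|\le2/y$.

A lower bound on the density will be sufficient. By Jensen's inequality in $\beta$, the weighted average of expression (15) is at least $\epsilon\,\Xi\det(s_0^2+y)$, where
$$
\Xi=\Delta\Bigl\{\frac2{2-\epsilon}+\epsilon\Bigl|\Bigl(\frac1{2-\epsilon}-\epsilon\Bigr)\alpha_0+\frac{\epsilon\zeta}\Delta\Bigr|^2+\epsilon y\Bigl({\rm Tr}\,H-\epsilon+\frac{\epsilon h}\Delta\Bigr)^2\Bigr\}. \tag{16}
$$
We change variables to $z=\sqrt\epsilon\,s_0\psi$ and abbreviate $Z=\sum_j\sqrt{\lambda_j}z_j^2$. Then
$$
\epsilon=1-\sum_j\lambda_j|z_j|^2,\qquad w_j=\frac{\sqrt{\lambda_j}\,z_j}{\sqrt{1-\epsilon}},\qquad \alpha_0=\frac Z{1-\epsilon},\qquad d^{2n}\psi=\epsilon^{-n-1}\Bigl(\prod_j\lambda_j\Bigr)d^{2n}z .
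$$
The exponent in Eq. (14) becomes $-|z|^2+|Z|^2/(2-\epsilon)$. It is made quadratic in $z$ by the identity
$$
\frac{e^{|Z|^2/(2-\epsilon)}}{2-\epsilon}=\int\frac{d^2k}\pi\,e^{-(2-\epsilon)|k|^2+2\,{\rm Re}\,k^*Z}.
$$
The phase of $k$ can be absorbed into $z$ without changing $\Xi$. With $x=|k|^2$ we obtain, for every function $\phi\ge0$,
$$
\langle\phi(\epsilon)\rangle\ge\int_0^\infty\! dy\,y\,e^{-y}\prod_j(1+y\lambda_j)\int_0^\infty\! dx\,e^{-x}\int_{\epsilon>0}\frac{d^{2n}z}{\pi^n}\,e^{-\sum_j|z_j-\sqrt{x\lambda_j}\,z_j^*|^2}\,\phi(\epsilon)\,\Xi . \tag{17}
$$

The integrand is nonnegative, so Fatou's lemma allows us to take limits at fixed rescaled values of $x$ and $y$. We use continuous test functions of compact support in $0<u<\infty$, where $u$ is the rescaled $\epsilon$. If the resulting lower bound is a density of total mass one, then convergence in distribution follows from the portmanteau theorem. The same limit holds for the rescaled $1/\xi=\epsilon/(1-\epsilon)$.

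Consider first conditions (11). Set $x=X/\sigma$, $y=Y/\sigma$, $\epsilon=\sigma u$, and note that $\max_j\lambda_j/\sigma\to0$. The Gaussian weight in Eq. (17) has total mass $\prod_j(1-x\lambda_j)^{-1}$, and
$$
e^{-y-x}\prod_j\frac{1+y\lambda_j}{1-x\lambda_j}\to\exp\bigl[\theta(X+Y)+\tfrac12(X^2-Y^2)\bigr].
$$
After normalization the $z_j$ are independent, with
$$
\langle|z_j|^2\rangle=\frac{1+x\lambda_j}{(1-x\lambda_j)^2},\qquad \langle z_j^2\rangle=\frac{2\sqrt{x\lambda_j}}{(1-x\lambda_j)^2}.
$$
By Lyapunov's theorem $u$ tends to a Gaussian of mean $-\theta-3X$ and variance one. The sums $\sum\sqrt{\lambda_j}z_j^2$, $\sum\lambda_j^{3/2}z_j^2$, and $\sum\lambda_j^2|z_j|^2$ have variances $O(p_1)$, $O(p_3)$, and $O(p_4)$, which are small compared with their squared means. Therefore, in probability,
$$
\alpha_0\sim2\sqrt x,\qquad \zeta\sim2\sqrt x\,\sigma^2,\qquad h\sim\sigma^2,\qquad\Delta\sim\sigma^3(Y+4X),\qquad {\rm Tr}\,H\to1 .
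$$
Substitution into Eq. (16) gives $\Xi/\sigma^3\to\Pi$. Since $y\,dy\,dx=\sigma^{-3}Y\,dY\,dX$, the lower bound is $f_\theta$.

To see that $f_\theta$ has unit mass, put $A=uY(u+Y+4X)+u+2Y+8X$ and $B=-X(uY+3)$. Differentiation shows that
$$
-Y\Pi\mathcal W=\partial_u(A\mathcal W)+\partial_X(B\mathcal W)+\partial_Y[(A+2B)\mathcal W]. \tag{18}
$$
The integral of $Y\Pi\mathcal W$ over the octant thus reduces to two faces. On $u=0$ the integrand is $(2Y+8X)\mathcal W=-(\partial_X+2\partial_Y)\mathcal W$. On $Y=0$ it is $(u+2X)\mathcal W=(2\partial_u-\partial_X)\mathcal W$. The two contributions of the $X$ axis cancel, leaving
$$
\int_0^\infty e^{-(Y-\theta)^2/2}\,dY+\int_0^\infty e^{-(u+\theta)^2/2}\,du=\sqrt{2\pi}.
$$
This proves the first statement.

Under conditions (12) we set instead $x=X/(\eta\sigma^2)$, $y=\eta+Y/\sigma$, $\epsilon=u/\eta$, with $X>0$ and $Y\in\mathbb R$. Then $x/\eta\to0$, $y/\eta\to1$, and $d_j\le1/\eta=o(\sigma)$. Also $\eta\to\infty$, because $\sigma\le1$. We rewrite the weight as
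$$
e^{-x-\sum_j|z_j-\sqrt{x\lambda_j}z_j^*|^2}=e^{\eta-2x-(\eta-x)\epsilon}\;e^{-\sum_j(1+\eta\lambda_j)|z_j|^2+2\sqrt x\,{\rm Re}\,Z}. \tag{19}
$$
With $\rho_j=d_j-\eta d_j^2\le1/(4\eta)$, the last factor has mass
$$
\prod_j(1+\eta\lambda_j)^{-1}(1-4x\rho_j)^{-1/2}\ \ge\ e^{2x-2X}\prod_j(1+\eta\lambda_j)^{-1}.
$$
Furthermore $e^{\eta-y}\prod_j(1+Yd_j/\sigma)\to e^{-Y^2/2}$. The prefactors in Eq. (17) therefore contribute at least $e^{-2X-Y^2/2-u}\,\sigma^{-3}dX\,dY$, asymptotically. Since ${\rm Tr}\,H\to1$, Eq. (16) gives
$$
\Xi\ge(1+o(1))\,\eta\,(1+u)\,h_0^2,\qquad h_0=\sum_j\frac{\lambda_j^2|z_j|^2}{1+y\lambda_j}\le h.
$$

It remains to average $h_0^2$ at a given value of $\epsilon$. In the normalized Gaussian measure, $1-\epsilon=\sum_{i=1}^{2n}c_i\chi_i$. The $\chi_i$ are squares of independent standard real Gaussians, and the $c_i$ are the numbers $\frac12d_j/(1\pm2\sqrt{x\rho_j})$. This sum has mean $1+O(1/\eta)$ and variance $\sim\sigma^2$. The characteristic function of $\epsilon/\sigma$ has modulus $\prod_i(1+4k^2c_i^2/\sigma^2)^{-1/4}$. Dividing the factors into four groups with nearly equal $\sum c_i^2$ bounds it eventually by $(1+k^2/4)^{-1}$. Hence the density of $\epsilon/\sigma$ converges uniformly to the standard Gaussian density.

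The same is true, uniformly in $i$ and $j$, after weighting the measure by $\chi_i\chi_j/\langle\chi_i\chi_j\rangle$. Such a weighting only adds to the sum an independent variable of size $O(1/\eta)=o(\sigma)$. Now $h_0$ is a positive linear combination of the $\chi_i$ with mean $\sim\sigma^2$, and $\langle\chi_i\chi_j\rangle\ge1$. It follows that
$$
\langle h_0^2\,\delta(\eta\epsilon-u)\rangle\ge\frac{(1+o(1))\,\sigma^4}{\sqrt{2\pi}\,\eta\sigma},
$$
uniformly for bounded $u$. Integration over $X$ and $Y$ gives the lower bound $\frac12(1+u)e^{-u}$, which has unit mass. This proves the second statement.

We now return to the slab, and split off a layer of small thickness $\delta$ by writing $t=t_0+\delta$ with $t_0>0$. Put $C=14$ and $\delta_\pm=\int_0^\delta e^{\mp2Ct'}dt'=\delta+O(\delta^2)$. *If $\delta$ is below a small absolute constant, then with probability tending to one*
$$
\frac{N+1}{|g|^2}\,\frac{e^{-2C\delta}\,\xi_+}{\delta_+}\ \le\ a\ \le\ 1+\frac{N+1}{|g|^2}\,\frac{e^{2C\delta}\,\xi_-}{\delta_-}. \tag{20}
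$$
*Given the eigenvalues at $t_0$, each of $\xi_\pm$ is distributed as the variable $\xi$ of the Gaussian model with*
$$
\lambda_j^\pm=\frac{\delta_\pm}{N+1}\,[R_j(t_0)\mp1], \tag{21}
$$
*nonpositive values being omitted.*

To prove this, write $R_i=\coth^2x_i$ if $R_i>1$, and set $x_i=\infty$ otherwise. While $x_i$ is finite, $\mu_i=\sinh^2x_i$ and Eq. (8) reads
$$
dx_i=\frac{dB_i}{\sqrt{N+1}}+\frac{dt}{2(N+1)}\Bigl[2\coth2x_i+\sum_{j\ne i}\frac{\sinh2x_i}{\mu_i-\mu_j}\Bigr]-\frac\gamma2\sinh2x_i\,dt .
$$
We compare this with two processes driven by the same $B_i$,
$$
dx_i^\pm=\frac{dB_i}{\sqrt{N+1}}+\bigl[F_i(x^\pm)\pm Cx_i^\pm\bigr]dt,\qquad F_i(x)=\frac1{2(N+1)}\Bigl[\frac1{x_i}+\sum_{j\ne i}\frac{2x_i}{x_i^2-x_j^2}\Bigr]. \tag{22}
$$
They start at $t_0$ from $x_i^\pm=(R_i\mp1)^{-1/2}$. Indices with $R_i(t_0)\le1$ are left out of the upper process, which means $x_i^+\equiv\infty$. Initially $x_i^-<x_i$ for all $i$, and $x_i<x_i^+$ for all retained $i$.

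Equation (22) describes the singular values of a complex symmetric matrix obeying $ds=dW\pm Cs\,dt$. These neither collide nor vanish. At time $t$ they are distributed as the singular values of $e^{\pm C\delta}\{{\rm diag}\,x^\pm(t_0)+[\delta_\pm/(N+1)]^{1/2}\Omega\}$. With probability tending to one, all $x_i^-$ remain below $2$ throughout the layer. This follows from $x_i^-(t_0)\le1$, the standard bound $\|W(\delta_-)\|\le4\sqrt{\delta_-}$, and Lévy's maximal inequality.

The function $\ell(x)=\coth x-1/x$ is odd and satisfies $0\le\ell'\le\frac13$. For finite $x_j$ the difference of the two interaction terms is $\ell(x_j+x_i)-\ell(x_j-x_i)\in[0,2x_i/3]$. For $R_j\le1$ it lies in $[0,2\tanh x_i]$. Consequently the drift of $x_i$ lies between $F_i(x)-\frac12\gamma\sinh2x_i$ and $F_i(x)+x_i$.

The function $F_i$ increases with every $x_j$, $j\ne i$, as long as the order of the particles is preserved. The differences $x_i^+-x_i$ and $x_i-x_i^-$ are differentiable in $t$ while finite, because the noise cancels. At the first time that one of them vanishes, its derivative would be at least $(C-1)x_i$ or $Cx_i-\frac12\gamma\sinh2x_i$, respectively. Both are positive, the second because $x_i=x_i^-\le2$. That is impossible for a function which reaches zero from above. The ordering therefore persists, so that $(x_i^+)^{-2}\le R_i\le1+(x_i^-)^{-2}$. Equation (20) now follows from Eq. (9).

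The remaining task is to find the parameters (21). We introduce
$$
G(t,y)=\frac1N\sum_kG_k,\qquad Q_k=\frac1N\sum_j(R_j-1)^k,\qquad b=Q_1+\gamma .
$$
According to Eq. (10), the drift of $G$ is
$$
\frac{\partial}{\partial y}\Bigl[\mathcal H(y,G)-\frac{y(1-y)}{N+1}\Bigl(G^2+\frac{\partial G}{\partial y}\Bigr)\Bigr],\qquad \mathcal H(y,G)=y(1-y)(G+\gamma)^2+V(y). \tag{23}
$$

Below threshold we write $\tau=t_c-t$, and define $\hat\tau\in(0,\pi/\omega)$ by $b=\omega\cot\omega\hat\tau$. The symbols $o_P$ and $O_P$ denote orders in probability. *If $t_0=t_c-\tau_0\in(0,t_c)$ and $N\tau_0^2\to\infty$, then at time $t_0$*
$$
\hat\tau=\tau_0+o_P(N^{-1/2}),\qquad Q_2-Q_1^2=v+o_P(\tau_0^{-4}),\qquad Q_3=O_P(\tau_0^{-7}). \tag{24}
$$
*Moreover $\tau^4v\to\kappa$ as $\tau\to0$.*

For the proof let $A_k=1+N^{-1}\sum_j|R_j-1|^k$. Expansion of Eq. (23) in powers of $y$ gives
$$
\begin{aligned}
db&=[b^2+\omega^2+O(A_2/N)]\,dt+dM_1,\\
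dQ_2&=[4bQ_2+2(b^2-\gamma^2)+O(A_3/N)]\,dt+dM_2,\\
dQ_3&=[6bQ_3+3Q_2^2+6bQ_2+O(A_4/N)]\,dt+dM_3 .
\end{aligned} \tag{25}
$$
The quadratic variation of the local martingale $M_k$ grows at a rate $O(A_{2k+1}/N^2)$. Initially $\hat\tau=t_c$ and $Q_k=(-1)^k$.

Put $\nu=N\tau^2$, $\nu_0=N\tau_0^2$, and $\Lambda=\ln\nu_0$. We stop the process at $t_0$, or earlier if $|\hat\tau-\tau|$ reaches $N^{-1/2}$ or $Q_3$ reaches $\Lambda\tau^{-7}$. Because $R_j-1\ge-1$, we have until that time
$$
A_1=O(\tau^{-1}),\qquad A_3=O(\Lambda\tau^{-7}),\qquad A_2\le\sqrt{A_1A_3},\qquad A_k\le N^{k/3-1}A_3^{k/3}\quad(k\ge3).
$$
Also $b=\bar b+O(N^{-1/2}\tau^{-2})$, with $\bar b=\omega\cot\omega\tau$. The integrating factor $I=\exp(-\int_0^tb\,dt')$ is therefore $(1+o(1))\bar I$, where $\bar I=\omega^{-1}\sin\omega\tau$ is of order $\tau$. We treat the three equations in turn.

The process $\hat\tau-\tau$ has drift $O(\Lambda/\nu)$ and quadratic-variation rate $O(\Lambda N^{-2}\tau^{-3})$. By Doob's inequality its supremum is $O_P(\Lambda/(N\tau_0))=o_P(N^{-1/2})$.

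The process $I^4Q_2$ has drift $2I^4(b^2-\gamma^2)+O(\Lambda\nu^{-1}\tau^{-1})$ and quadratic-variation rate $O(\Lambda^{5/3}\nu^{-4/3}\tau^{-1})$. Hence, uniformly up to the stopping time,
$$
I^4Q_2=1+2\int_0^t\bar I^4(\bar b^2-\gamma^2)\,dt'+o_P(1)=\bar I^4\,[v+(\bar a-1)^2]+o_P(1). \tag{26}
$$
The second equality follows from Eq. (2). The integrand is a trigonometric polynomial, and at $t=t_c$ the deterministic part of Eq. (26) evaluates to $\kappa$. Equation (2) also gives $\bar I^4v=2\int_0^t\bar I^4\bar a(\bar a-1)^2dt'$, so $v$ and $\kappa$ are positive.

By Eq. (26), the process $I^6Q_3$ has drift $O(\tau^{-2})$ with probability tending to one. Its quadratic-variation rate is $O(\Lambda^{7/3}\nu^{-2/3}\tau^{-3})$. The probability that its martingale part exceeds $1/\tau'$ in absolute value while $\tau\ge\tau'$ is thus $O(\Lambda^{7/3}(N\tau'^2)^{-2/3})$. The sum over $\tau'=\tau_0,2\tau_0,4\tau_0,\dots$ tends to zero. With probability tending to one, $\tau^7|Q_3|$ therefore stays below a constant. Neither stopping condition is then met before $t_0$, and Eq. (24) follows.

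Above threshold we use $G$ itself. *The function $T$ of Eq. (5) increases strictly from $t_c$ to $\infty$. If $t_N\to t_*\in(t_c,\infty]$ and $\varepsilon>0$, then for all sufficiently small fixed $\delta,y>0$,*
$$
\bigl|\sqrt y\,G(t_N-\delta,y)-\sqrt{2\gamma_{\rm eff}(t_*)}\bigr|<\varepsilon \tag{27}
$$
*with probability tending to one.*

For complex $y$ outside $(-\infty,0]\cup[1,\infty)$ the function $G$ is analytic and locally bounded, uniformly in $N$ and $t$. Its drift (23) is then locally bounded, and its quadratic-variation rate is $O(N^{-2})$. So $G$ and its time translates are tight for locally uniform convergence. Every limit point is a classical solution of $\partial_tG=\partial_y[\mathcal H(y,G)]$ with
$$
-\frac1{1-y}\le G\le\frac1y,\qquad 0<y<1. \tag{28}
$$
The characteristics $\dot y=-2y(1-y)(G+\gamma)$ conserve $E=\mathcal H>0$, so that
$$
\dot y^2=4y(1-y)[E-V(y)]. \tag{29}
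$$
It suffices to check Eq. (27) uniformly over these limit points.

Let $t_*$ be finite. The initial condition $G=-1/(1-y)$ gives $E=y_0/(1-y_0)$ on the characteristic that starts at $y_0$. For $E=V(m)$ with $0<m<1$, this characteristic is $y=m\sin^2\varphi$, with $\dot\varphi$ equal to the square root in the integrand of Eq. (5). It starts at $\varphi=\varphi_0$. The initial position and the sign of the initial velocity follow, respectively, from
$$
1+V(m)=\omega^2+\gamma^2m+(1-\gamma+\gamma m)^2,\qquad 1+V(m)-\gamma=(1+\gamma m)(1-\gamma+\gamma m).
$$
It therefore reaches $y=0$ at time $T(m)$.

Characteristics of a classical solution do not cross, so $T$ is nondecreasing. It is analytic, with $T(0)=t_c$ and $T(1^-)=\infty$, and hence strictly increasing. By the intermediate value theorem, every point $(t,y)$ close to $(t_*,0)$ lies on a characteristic with $m$ close to $T^{-1}(t_*)$. There $y(1-y)(G+\gamma)^2=V(m)-V(y)$. For small $y$ the lower bound in Eq. (28) selects the positive root, which gives Eq. (27).

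For $t_*=\infty$ we take a limit point of $G(t_N+\cdot\,,y)$, which is defined for all real times. Suppose that $E\ne V(1)=2\gamma$ on some characteristic, and follow it backwards. By Eq. (29) it reaches in finite time either $y=0$ with $G\to-\infty$, or $y=1$ with $G\to+\infty$. Both contradict Eq. (28). Thus $\mathcal H\equiv2\gamma$, and Eq. (27) follows as before.

We can now complete the proof of the theorem. For part (i) take $t_0=t$ in Eq. (24). Given the eigenvalues,
$$
|g|^2(a-1-Q_1)=\sum_k(|g_k|^2-1)(R_k-1-Q_1)
$$
is a sum of independent centered terms, with variance $N(Q_2-Q_1^2)\sim Nv$. Here $v$ is of order $\tau^{-4}$, because $t$ is bounded away from zero. The Lyapunov ratio is $O_P((N\tau^2)^{-1/2})$, and $1+Q_1-\bar a=o_P(N^{-1/2}\tau^{-2})$. This proves (i).

Next let $t\to t_c$ with $\theta_N$ bounded below. We choose $\tau_0=\max(|t-t_c|^{2/3},N^{-1/3})$ and $t_0=t_c-\tau_0$, so that $\delta=\tau_0+t-t_c\sim\tau_0$. For either sign in Eq. (21), Eq. (24) gives
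$$
p_1=\frac\delta{\hat\tau}+O_P(\tau_0),\qquad p_2=\frac{\kappa+o_P(1)}{N\tau_0^2},\qquad p_3=O_P(p_2^2).
$$
Since $\sqrt N\tau_0^2=o(1+|\theta_N|)$, this implies
$$
(p_1-1)/\sqrt{p_2}=\theta_N+o_P(1+|\theta_N|). \tag{30}
$$
We apply the Gaussian results conditionally on the eigenvalues at $t_0$. Their hypotheses need only hold in probability, as one sees by passing to almost surely convergent subsequences. If $\theta_N\to\theta$, then conditions (11) hold with $\sigma\delta\sim(\kappa/N)^{1/2}$. Both bounds in Eq. (20) have the same limit law, which proves (ii).

If instead $\theta_N\to\infty$ while $t\to t_c$, we use $\sum_jd_j=p_1-\eta p_2+O(\eta^2p_3)$ and $\sum_jd_j^2=p_2+O(\eta p_3)$. Because $p_1\to1$, the root of $\sum_jd_j=1$ is $\eta\sim(p_1-1)/p_2$. Conditions (12) hold with $\eta\sigma\sim\theta_N$ and $\eta/\delta\sim N(t-t_c)/\kappa$. Differentiation of Eq. (5) gives
$$
T'(0)=\gamma+\frac{\omega^2-3\gamma^2}{4\omega^2}\,(t_c+1-\gamma)=\omega^2\kappa ,
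$$
so that $(t-t_c)/\kappa\sim2\gamma_{\rm eff}(t)$. Equation (20) now yields (iii) for such sequences.

Finally let $t\to t_*\in(t_c,\infty]$, and keep $\delta$ small and fixed. For $\eta=(N+1)y/\delta_\pm$ with $y\le\frac12$ we have
$$
\sum_jd_j=\frac{N\delta_\pm}{N+1}\,[G(t-\delta,y)+O(1)].
$$
This sum decreases with $y$. Applying Eq. (27) at the two points $y=(1\pm\varepsilon)\,2\gamma_{\rm eff}(t_*)\delta^2$ shows that, for $\delta$ small enough and with probability tending to one, the root of $\sum_jd_j=1$ satisfies
$$
\eta/\delta_\pm=[1+O(\varepsilon)]\,2\gamma_{\rm eff}(t_*)N .
$$
The Cauchy-Schwarz inequality gives $\sigma\ge N^{-1/2}$, so conditions (12) hold. We use Eq. (20) and let first $N\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. This gives the law (4). Every sequence in (iii) has a subsequence of one of the two kinds considered, so the theorem is proved. ∎

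In summary, we have obtained the large-$N$ distribution of the albedo of an amplifying slab of finite thickness. The albedo passes from Gaussian fluctuations, through a critical law on the scale $\sqrt N$, to the law of a semi-infinite medium with the reduced gain (5). The limits are in distribution, and the modal value (6) refers to the limiting density. The gain is held fixed, so the joint limit $\gamma\to0$, $N\to\infty$ is not covered. As in Ref. [1], the model omits saturation and spontaneous emission, which would be needed to describe the steady state of a real laser above threshold.
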